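# A direct proof of fuzzy equilibrium existence for Bayesian abstract fuzzy economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of Patriche's existence theorem for Bayesian fuzzy equilibria, for any set of agents and any complete finite measure space. Profitable deviations can occur only on atoms of an agent's information, and it suffices to average finitely many of them. No Carathéodory-type selection theorem or lifting theorem is needed. As printed, the theorem omits a necessary hypothesis: an agent's constraints and feasible improvements must be measurable with respect to that agent's information. We give two-state counterexamples, restore this hypothesis, and remove the interiority assumptions.

AMS Subject Classification: 91B50, 91A44, 47H10, 28B20.

## 1. INTRODUCTION

Abstract economies originate with Debreu [4]. Shafer and Sonnenschein [17] treated non-ordered preferences, Yannelis and Prabhakar [20] infinite-dimensional strategy spaces, and Toussaint [18] arbitrary sets of agents. Kim and Lee [13] considered fuzzy games, and Kim and Yannelis [12] Bayesian games with infinitely many players. Patriche introduced private information into abstract economies in [14] and into abstract fuzzy economies in [15]; see [16] for a later variant. Our subject is the main existence result, Theorem 1 of [15].

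The only proof of it known to us is the original one, which follows a scheme developed for measure spaces of agents [11, 19]. It takes a Carathéodory-type selection [10] of the feasible improvements, glues it to the constraints, transfers upper semicontinuity to the strategy space by a lifting theorem, and finds a fixed point. Two points in it need attention.

First, the proof selects a function measurable for an agent's private information from a correspondence that is only assumed measurable for the full σ-algebra. This is not possible in general, and **the printed statement is false** (Example 1). We state the missing hypothesis as A.5. It is our only added hypothesis, and it holds automatically under full information.

Second, the selection theorem quoted in [15] requires a complete separable metric parameter space, and the lifting theorem concerns a subset of a single $L_1$ space. Neither covers the profiles of uncountably many agents. Our proof covers this case too.

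We show that feasibility is a closed condition, and that a profitable deviation, restricted to a suitable atom, stays profitable at nearby profiles. If there were no equilibrium, finitely many deviations would therefore suffice for all feasible profiles. A fixed point of their weighted average contradicts irreflexivity.

Beyond elementary facts, we use only measurable selection, Diestel's theorem and the Fan–Glicksberg theorem, all of which the original proof also uses. The Carathéodory-type selection theorem, the lifting theorem and the gluing lemma are no longer needed. The passage to nearby profiles rests on Fatou's lemma, whose extension to non-metrizable compact spaces we prove in Lemma 1.

Several ideas are borrowed. Balder [1] discovered, for a measure space of agents, that hypotheses of this kind force preferred sets to be empty on the nonatomic part. Step 2 of our proof adapts his observation to states of nature and uses it to prove existence. Averaging over a finite cover by lower sections is Browder's device [2]. Switching between improvements and constraints comes from [8, 17, 20]. The shrinking argument in Lemma 1 is modelled on the usual construction of the Dieudonné measure on $\omega_1$; we know no reference for the lemma itself.

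Section 2 fixes the notation and proves Lemma 1. Section 3 presents the model, the theorem and the counterexamples. Section 4 gives two applications, and the Appendix states the three quoted theorems.

## 2. NOTATION AND DEFINITIONS

Throughout, $(\Omega,\mathcal F,\mu)$ is a complete finite measure space, $Y$ is a separable Banach space, and $L_1(\mu,Y)$ is the space of Bochner integrable functions. We write $\mathcal B(K)$ for the Borel σ-algebra of a space $K$ and $\operatorname{cl}$ for closure. Correspondences may have empty values.

A correspondence $T$ from a topological space $K$ to $Y$ is *upper semicontinuous* if $\{x:T(x)\subset V\}$ is open for every norm open $V$. It has *open lower sections* if $\{x:y\in T(x)\}$ is open for every $y$.

A correspondence $T$ from $\Omega$ to $Y$ is *$\mathcal G$-lower measurable* if $\{\omega:T(\omega)\cap V\ne\emptyset\}\in\mathcal G$ for every open $V$. It is *integrably bounded* by $h\in L_1(\mu,\mathbb R)$ if $\sup_{y\in T(\omega)}\|y\|\le h(\omega)$ a.e. An *atom* of a σ-algebra $\mathcal G\subset\mathcal F$ is a set $E\in\mathcal G$ of positive measure whose subsets in $\mathcal G$ all have measure $0$ or $\mu(E)$.

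A *fuzzy set* on $Y$ is a function $\mathbf A:Y\to[0,1]$, and its *$a$-cut* is $(\mathbf A)_a=\{y:\mathbf A(y)\ge a\}$. A *fuzzy mapping* is a map whose values are fuzzy sets on $Y$.

**Definition 1.** A function or correspondence $f$ on $\Omega\times K$ is *countably coded* if there are $B_1,B_2,\ldots\in\mathcal B(K)$ such that $f(\cdot,x)=f(\cdot,x')$ whenever $x$ and $x'$ belong to the same sets $B_n$.

A correspondence with graph in $\mathcal F\otimes\mathcal B(K)\otimes\mathcal B(Y)$ is countably coded. Indeed, its graph belongs to the σ-algebra generated by countably many measurable boxes $E_n\times B_n\times D_n$.

**Lemma 1.** *Let $K$ be a compact Hausdorff space. Let $f:\Omega\times K\to[0,\infty)$ be countably coded, measurable in $\omega$ and upper semicontinuous in $x$, with $f(\omega,\cdot)\le h(\omega)$ a.e. for some integrable $h$. Then $g(x)=\int f(\omega,x)\,d\mu(\omega)$ is upper semicontinuous.*

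For metrizable $K$ this is just Fatou's lemma, and the following proof can be skipped.

*Proof.* Call $Z\subset K$ *flat* if every $f(\omega,\cdot)$ is constant on $Z$. Say that $Z$ *decides* $B$ if $Z\subset B$ or $Z\cap B=\emptyset$. We use the following observation twice.

> (∗) Let $\mathcal Z$ be a nonempty family of subsets of $K$, closed under intersections of decreasing sequences. Suppose that, for each open $U$, every member of $\mathcal Z$ contains a member deciding $U$. Then $\mathcal Z$ has a flat member.

To see this, consider all sets $U$ with the stated property. Shrinking successively and intersecting, we can decide countably many of them at once, and hence decide their union. They therefore form a σ-algebra, which contains $\mathcal B(K)$. A member deciding all the sets $B_n$ of Definition 1 is flat.

Fix $c$ and put $M=\{g\ge c\}$.

(a) *Every sequence $(x_k)$ in $M$ has a cluster point in $M$.* Let $S$ be its set of cluster points in $K$. Let $\mathcal Z$ consist of the nonempty sets $S\cap\varphi^{-1}(0)$, where $\varphi:K\to[0,1]$ is continuous. Decreasing intersections stay in $\mathcal Z$, by compactness and by forming $\sum 2^{-n}\varphi_n$. Open sets can be decided by Urysohn's lemma.

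By (∗), take a flat $Z=S\cap\varphi^{-1}(0)$ and $z\in Z$. Pass to a subsequence with $\varphi(x_k)\to0$. All its cluster points lie in $Z$, so it eventually stays in any open set containing $Z$. This applies to $\{x:f(\omega,x)<r\}$ whenever $r>f(\omega,z)$. Hence $\limsup_k f(\omega,x_k)\le f(\omega,z)$ for every $\omega$, and Fatou's lemma gives $z\in M$.

(b) *$M$ is closed.* Let $a\in\operatorname{cl}M$, and now let $\mathcal Z$ consist of the relatively closed sets $Z\subset M$ with $a\in\operatorname{cl}Z$. Suppose that $Z_k\in\mathcal Z$ decrease and that $N$ is a closed neighbourhood of $a$. Applying (a) to points $x_k\in Z_k\cap N$ shows that $\bigcap_kZ_k$ meets $N$. Since $K$ is regular, $\bigcap_kZ_k\in\mathcal Z$.

Let $U$ be open and $Z\in\mathcal Z$. Either $Z\setminus U\in\mathcal Z$, or some closed neighbourhood $N$ of $a$ misses $Z\setminus U$. In the second case $Z\cap N$ belongs to $\mathcal Z$ and lies in $U$.

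So (∗) gives a flat $Z\in\mathcal Z$. For $z\in Z$, upper semicontinuity yields $f(\omega,a)\ge f(\omega,z)$ for every $\omega$. Thus $g(a)\ge g(z)\ge c$. □

## 3. BAYESIAN FUZZY EQUILIBRIUM EXISTENCE

### 3.1. THE MODEL

The model is that of [15]. Let $I$ be any set of agents. Agent $i$ has private information given by a σ-algebra $\mathcal F_i\subset\mathcal F$, an action fuzzy mapping $\mathbf X_i$ on $\Omega$, and a level $z_i\in(0,1]$. Put $X_i(\omega)=(\mathbf X_i(\omega))_{z_i}$.

The strategy set $L_{X_i}$ consists of those $u\in L_1(\mu,Y)$ that have an $\mathcal F_i$-measurable representative and satisfy $u(\omega)\in X_i(\omega)$ a.e. The set of profiles $L_X=\prod_{i\in I}L_{X_i}$ carries the product of the weak topologies.

Let $\overline{\mathcal F}_i$ be the σ-algebra generated by $\mathcal F_i$ and the null sets of $\mathcal F$. It is complete, and every $\overline{\mathcal F}_i$-measurable function into $Y$ agrees a.e. with an $\mathcal F_i$-measurable one. The two σ-algebras thus define the same strategies.

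**Definition 2.** A *Bayesian abstract fuzzy economy* consists of these data together with, for each $i$, constraint and preference fuzzy mappings $\mathbf A_i,\mathbf P_i$ on $\Omega\times L_X$ and functions $a_i,p_i:L_X\to(0,1]$, such that the cuts
$$A_i(\omega,x)=(\mathbf A_i(\omega,x))_{a_i(x)},\qquad P_i(\omega,x)=(\mathbf P_i(\omega,x))_{p_i(x)}$$
are contained in $X_i(\omega)$. The set of *feasible improvements* is
$$\Phi_i(\omega,x)=A_i(\omega,x)\cap P_i(\omega,x).$$

**Definition 3.** A profile $x\in L_X$ is a *Bayesian fuzzy equilibrium* if, for each $i\in I$,

(j) $x_i(\omega)\in\operatorname{cl}A_i(\omega,x)$ a.e.;

(jj) $\Phi_i(\omega,x)=\emptyset$ a.e.

### 3.2. EXISTENCE OF THE EQUILIBRIUM

Conditions A.1–A.4 below follow from the hypotheses of [15, Theorem 1], as Remark 1 explains. Condition A.5 is the correction.

**Theorem 1.** *Let $I$ be countable or uncountable. A Bayesian abstract fuzzy economy has a Bayesian fuzzy equilibrium if the following conditions hold for each $i\in I$.*

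*A.1) $X_i$ has nonempty convex weakly compact values, is integrably bounded by some $h_i$, and is $\mathcal F_i$-lower measurable.*

*A.2) $A_i$ has nonempty convex values, and its graph belongs to $\mathcal F\otimes\mathcal B(L_X)\otimes\mathcal B(Y)$. For each $\omega$, $\operatorname{cl}A_i(\omega,\cdot)$ is upper semicontinuous.*

*A.3) $\Phi_i$ has convex values, and its graph belongs to $\mathcal F\otimes\mathcal B(L_X)\otimes\mathcal B(Y)$. For each $\omega$, $\Phi_i(\omega,\cdot)$ has open lower sections.*

*A.4) For each $x\in L_X$, $x_i(\omega)\notin\Phi_i(\omega,x)$ a.e.*

*A.5) For each $x\in L_X$, the graphs of $A_i(\cdot,x)$ and $\Phi_i(\cdot,x)$ belong to $\overline{\mathcal F}_i\otimes\mathcal B(Y)$.*

*Proof.* The graph of $X_i$ is the zero set of $\operatorname{dist}(y,X_i(\omega))$, which is $\mathcal F_i$-measurable in $\omega$ and continuous in $y$. So Theorem 2, applied to $\overline{\mathcal F}_i$, gives $L_{X_i}\ne\emptyset$. Also, $L_{X_i}$ is the intersection of the weakly compact convex set in Theorem 3 with a closed subspace. Hence $L_X$ is a nonempty compact convex subset of a Hausdorff locally convex space.

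**Step 1.** *The correspondence*
$$C_i(x)=\{u\in L_{X_i}:u(\omega)\in\operatorname{cl}A_i(\omega,x)\text{ a.e.}\}$$
*has nonempty convex values and a closed graph.*

The values are convex by A.2, and nonempty by A.5 and Theorem 2. Fix $x$ and put
$$\rho(\omega,y)=\operatorname{dist}(y,A_i(\omega,x)),\qquad f(\omega,x')=\sup_{y\in A_i(\omega,x')}\rho(\omega,y).$$
Both functions are measurable in $\omega$, since the infimum and supremum can be taken along the dense selections of Theorem 2. The function $f$ is countably coded because $A_i$ is. It is bounded by $2h_i$ and vanishes at $x'=x$.

If $f(\omega,x')<r$, then $\operatorname{cl}A_i(\omega,x')$ lies in the open set $\{y:\rho(\omega,y)<r\}$, so $f(\omega,\cdot)\le r$ near $x'$ by A.2. Thus $f(\omega,\cdot)$ is upper semicontinuous, and Lemma 1 applies.

The functional $R(u)=\int\rho(\omega,u(\omega))\,d\mu$ on $L_1(\mu,Y)$ is convex and norm continuous, hence weakly lower semicontinuous. For a net $(x^\alpha,u^\alpha)\to(x,u)$ with $u^\alpha\in C_i(x^\alpha)$, we get
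$$R(u)\le\liminf_\alpha R(u^\alpha)\le\limsup_\alpha\int f(\omega,x^\alpha)\,d\mu\le0.$$
Therefore $u\in C_i(x)$.

**Step 2.** *If (jj) fails at $x$ for agent $i$, then there are a non-null set $E\in\overline{\mathcal F}_i$, a strategy $s\in L_{X_i}$ and an open neighbourhood $V$ of $x$ such that*
$$s(\omega)\in\Phi_i(\omega,x')\quad\text{a.e. on }E,\quad\text{for each }x'\in V.$$

By A.5 and Theorem 2, the non-null set $D=\{\omega:\Phi_i(\omega,x)\ne\emptyset\}$ belongs to $\overline{\mathcal F}_i$, and $\Phi_i(\cdot,x)$ has an $\overline{\mathcal F}_i$-measurable selection $s$ on $D$. Put $s=x_i$ off $D$.

Suppose that $D$ contains no atom of $\overline{\mathcal F}_i$. For each $m$, partition $D$ into $m$ sets of equal measure in $\overline{\mathcal F}_i$, and list all the pieces as $D_1,D_2,\ldots$. Then $\mu(D_k)\to0$, and each point of $D$ lies in infinitely many $D_k$.

Obtain $x^k\in L_X$ from $x$ by replacing $x_i$ with $s$ on $D_k$. Since $\|x_i^k-x_i\|_1\le2\int_{D_k}h_i\,d\mu$, we have $x^k\to x$. By A.3, each $\omega\in D$ satisfies $s(\omega)\in\Phi_i(\omega,x^k)$ for all large $k$. For infinitely many of these $k$, we also have $x_i^k(\omega)=s(\omega)$. Hence
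$$D\subset\bigcup_k\{\omega:x_i^k(\omega)\in\Phi_i(\omega,x^k)\}.$$
This union is null by A.4, a contradiction. So $D$ contains an atom $E$.

Now let $f$ be the indicator function of
$$\{(\omega,x'):\omega\in E,\ s(\omega)\notin\Phi_i(\omega,x')\}.$$
By A.3 it is countably coded and upper semicontinuous in $x'$. By A.5 it is $\overline{\mathcal F}_i$-measurable in $\omega$, so its integral $g(x')$ takes only the values $0$ and $\mu(E)$. By Lemma 1, the set $V=\{g=0\}=\{g<\mu(E)\}$ is open. It contains $x$, as required.

**Step 3.** *The fixed point.*

Put $C(x)=\prod_iC_i(x)$. By Step 1, $C$ has a closed graph, so the set $Q=\{x:x\in C(x)\}$ of profiles satisfying (j) is compact. Suppose that there is no equilibrium. Then Step 2 applies at each point of $Q$.

By Urysohn's lemma and compactness, there are finitely many agents $i_k$ (not necessarily distinct), non-null sets $E_k\in\overline{\mathcal F}_{i_k}$, strategies $s_k\in L_{X_{i_k}}$ and continuous functions $\beta_k:L_X\to[0,1]$ such that the sets $\{\beta_k>0\}$ cover $Q$ and
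$$\beta_k(x)>0\quad\Longrightarrow\quad s_k(\omega)\in\Phi_{i_k}(\omega,x)\ \text{ a.e. on }E_k.\tag{1}$$

Let $T(x)$ be the set of $u\in C(x)$ such that, for every $i$,
$$\sum_{k:\,i_k=i}\beta_k(x)\,1_{E_k}\,(u_i-s_k)=0\quad\text{in }L_1(\mu,Y).\tag{2}$$
The left side is affine in $u$, and continuous in $(x,u)$ as a map into $L_1(\mu,Y)$ with the weak topology. Thus $T$ has convex values and a closed graph.

Let $W_i(x)$ be the union of the sets $E_k$ with $i_k=i$ and $\beta_k(x)>0$. Off $W_i(x)$, equation (2) imposes no condition. On $W_i(x)$, it says that $u_i$ equals the $\overline{\mathcal F}_i$-measurable function
$$v_i^x=\frac{\sum_{k:\,i_k=i}\beta_k(x)\,1_{E_k}\,s_k}{\sum_{k:\,i_k=i}\beta_k(x)\,1_{E_k}}.$$
By (1) and convexity, $v_i^x(\omega)\in\Phi_i(\omega,x)\subset A_i(\omega,x)$ a.e. on $W_i(x)$. Hence $T(x)\ne\emptyset$: take any element of $C(x)$ and, for each $i$, replace its $i$-th coordinate by $v_i^x$ on $W_i(x)$.

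Theorem 4 gives $x\in T(x)$. Then $x\in Q$, so $\beta_k(x)>0$ for some $k$. For $i=i_k$ we obtain $x_i(\omega)=v_i^x(\omega)\in\Phi_i(\omega,x)$ a.e. on the non-null set $E_k$. This contradicts A.4. □

**Remark 1.** Theorem 1 of [15] assumes A.1, A.2 and A.4, the last for every $\omega$. It also assumes that:

- $A_i$ has open lower sections, and its values have nonempty interior relative to $X_i(\omega)$;
- $P_i$ has nonempty open convex values, open lower sections, and graph in $\mathcal F\otimes\mathcal B(L_X)\otimes\mathcal B(Y)$.

Intersecting $A_i$ and $P_i$ gives A.3. We do not use the interior condition on $A_i$, or the nonemptiness and openness of the values of $P_i$.

When $\mathcal F_i=\mathcal F$, condition A.5 follows by taking sections of the graphs. The same holds for arbitrary $\mathcal F_i$ if the two graph hypotheses of [15] are read with $\mathcal F_i$ in place of $\mathcal F$.

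**Example 1.** Neither half of A.5 can be omitted, even under all the printed hypotheses of [15]. Let $\Omega=\{1,2\}$ with the uniform probability on all subsets, and let $Y=\mathbb R$. Take one agent with trivial information, so that strategies are constants. Let the fuzzy mappings be the indicator functions of the sets below, with all levels equal to $1$.

(a) Let $X=[0,3]$, $A(1,x)=[0,1]$, $A(2,x)=[2,3]$ and $P(\omega,x)=(1,2)$. All the hypotheses listed in Remark 1 hold, and $\Phi$ is identically empty. No constant satisfies (j).

(b) Let $X=[-1,2]$, $A(\omega,x)=[0,1]$, and
$$P(1,x)=(\min\{x,1\},\,2),\qquad P(2,x)=(-1,\,\max\{x,0\}).$$
Again the listed hypotheses hold, and now $A$ is constant. For $x\in[0,1]$, condition (jj) requires $x=1$ in state 1 and $x=0$ in state 2. So there is no equilibrium.

## 4. RANDOM QUASI-VARIATIONAL INEQUALITIES

Since Theorem 1 allows preferred sets that are empty or not open, applications of the kind considered in [15] are immediate. In this section we assume A.1, A.2 and the part of A.5 concerning $A_i$, for every $i\in I$.

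**Corollary 1.** *Suppose that each $A_i(\omega,\cdot)$ has open lower sections. Let $\psi_i:\Omega\times L_X\times Y\to[-\infty,\infty]$ be jointly measurable, lower semicontinuous in $x$ and quasiconcave in $y$. For each $x$, suppose that $\psi_i(\cdot,x,\cdot)$ is $\overline{\mathcal F}_i\otimes\mathcal B(Y)$-measurable and that $\psi_i(\omega,x,x_i(\omega))\le0$ a.e. Then there is $x\in L_X$ such that, for each $i$,*
$$x_i(\omega)\in\operatorname{cl}A_i(\omega,x)\quad\text{and}\quad\sup_{y\in A_i(\omega,x)}\psi_i(\omega,x,y)\le0\quad\text{a.e.}$$

*Proof.* Let $\mathbf P_i(\omega,x)$ be the indicator function of $\{y\in X_i(\omega):\psi_i(\omega,x,y)>0\}$, and let $p_i=1$. Then $\Phi_i(\omega,x)=\{y\in A_i(\omega,x):\psi_i(\omega,x,y)>0\}$ satisfies A.3–A.5, and Theorem 1 applies. □

Taking all preferred sets empty in Theorem 1 gives a random fixed point theorem.

**Corollary 2.** *There is $x\in L_X$ such that $x_i(\omega)\in\operatorname{cl}A_i(\omega,x)$ a.e., for each $i\in I$.*

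## 5. APPENDIX

These are the three published results used in the proof.

**Theorem 2** (measurable projection and selection [3, Theorems III.22 and III.23]). *Let $(\Omega,\mathcal G,\mu)$ be a complete finite measure space, and let $\Gamma$ be a correspondence from $\Omega$ to $Y$ with graph in $\mathcal G\otimes\mathcal B(Y)$. Then $D=\{\omega:\Gamma(\omega)\ne\emptyset\}$ belongs to $\mathcal G$. Moreover, there are $\mathcal G$-measurable functions $s_n:D\to Y$ such that $\{s_n(\omega):n\ge1\}$ is a dense subset of $\Gamma(\omega)$ for each $\omega\in D$.*

**Theorem 3** (Diestel's theorem; see [5]). *If $\Gamma$ is an integrably bounded correspondence from $\Omega$ to $Y$ with nonempty convex weakly compact values, then $\{u\in L_1(\mu,Y):u(\omega)\in\Gamma(\omega)\text{ a.e.}\}$ is weakly compact.*

**Theorem 4** (Fan [6], Glicksberg [9]; see also [7]). *Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every correspondence from $K$ to $K$ with nonempty convex values and a closed graph has a fixed point.*
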